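# Learning to Invert Unknown Convex Corruptions by Autoencoders: Minimax Rates and Provable Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising autoencoder is trained on pairs of corrupted and clean signals and is told nothing else about the corruption. We determine how many pairs it needs. The clean signals lie on a $d$-dimensional set in $\mathbb R^D$. The corrupted versions of a signal lie in an unknown convex set, of any dimension and orientation, which depends on the signal in a Lipschitz way. Suppose that the sets of two signals at distance $r$ are at least $\omega(r)$ apart. For $d>2$ and $D\gtrsim\log n$, we prove that the minimax root mean squared error from $n$ pairs is, up to constants, the solution $r$ of
$$n=r^d\,\omega(r)^{-2d}\min\{D,\omega(r)^{-2}\}.$$
A ReLU autoencoder attains this error in polynomial time without knowing $d$ or $\omega$, and it degrades optimally when the model holds only approximately. In the well-posed case, stochastic gradient descent on a convex loss gives squared error $O(n^{-2/(d+2)})$, with no logarithm and no dependence on $D$. In high ambient dimension this rate is optimal even for affine corruptions of a flat cube. The same exponent was previously known as an upper bound for noise normal to a manifold, with an extra factor $D^2\log^3D\,\log^4n$ and for the global minimizer of a nonconvex loss.

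## 1 Introduction

Images and solutions of parametrized differential equations are long vectors that often have few degrees of freedom. The usual model places them on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ with $d\ll D$. When the *inputs* of a regression problem lie on such a set, neural networks and Lipschitz regressors converge at rates governed by $d$ (Chen et al., 2022; Gottlieb et al., 2017).

Denoising is a different kind of problem. A denoising autoencoder (Vincent et al., 2008) sees pairs $(x_i,v_i)$ of corrupted and clean signals. Only its outputs are low-dimensional, and its inputs may fill an open subset of $\mathbb R^D$. Liu, Havrilla, Lai and Liao (2024) analyzed this situation for the chart autoencoders of Schonsheck et al. (2019), using the approximation theory of Cloninger and Klock (2021). When the noise $x-v$ is normal to $\mathcal M$ and shorter than its reach, they bound the mean squared error by
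$$C(D^2\log^3D)\,n^{-\frac2{d+2}}\log^4n. \tag{1}$$
A tangential component adds a multiple of its second moment, however large $n$ is. Yan, Lai and Liao (2026) obtained the same sample term for isotropic Gaussian noise and for unions of manifolds.

In these results the map being learned is the nearest point projection onto $\mathcal M$. That map is determined by the clean signals alone, so the results do not explain what the pairs are for. Pairs matter when the corruption is unknown, as with a blur, a miscalibrated sensor or the error of a coarse simulation. Such errors need not be normal to $\mathcal M$, and then projection gives the wrong answer. The bound (1) also leaves three questions open: whether its exponent is sharp, how the error must depend on $D$ (asked by Liu et al.), and whether an efficient training algorithm can reach it.

We answer these questions for a class of corruptions that keeps just two features of normal noise. The possible corrupted versions of $v$ form a convex set $\mathcal C_v$, and this set moves in a Lipschitz way with $v$. The learner does not know these sets, the manifold or the distribution.

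**Theorem (Informal).** *Suppose that $\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge\omega(\|u-v\|)$ and $\mathbb E\operatorname{dist}^2(x,\mathcal C_v)\le\sigma^2$. Let $r_*$ be the smallest $r$ such that*
$$\omega(r)\ge\sigma\qquad\text{and}\qquad n\ge r^d\,\omega(r)^{-2d}\min\{D,\omega(r)^{-2}\}.$$
*For $d>2$ and $D\gtrsim\log n$, the minimax mean squared error is of order $r_*^2$, and an autoencoder trained in polynomial time attains it. If $\omega(r)\asymp r$ and $D\ge n^{2/(d+2)}$, the minimax error is of order $\sigma^2+n^{-2/(d+2)}$, for every $d\ge1$ and $\sigma\le1$.*

Thus a convex corruption that could be undone stably by someone who knew it can also be undone from examples, whether or not it has a tangential part. The exponent $2/(d+2)$ in (1) is exactly the price of not knowing it.

Section 2 collects background. Section 3 states the results, Section 4 proves them and Section 5 concludes. The lemmas are proved in the appendix.

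**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, $B(v,\rho)$ is a closed ball, and $y_+=\max\{y,0\}$. For two sets, $\operatorname{dist}$ is the smallest distance between their points and $d_H$ is the Hausdorff distance. A set is $h$-separated if its points are at mutual distance at least $h$. We write $\tilde x=(x,1)$. Ties are broken by a fixed rule.

## 2 Preliminary

### 2.1 Manifolds and low-dimensional sets

**Definition 1.** Let $d,\kappa\ge1$. A compact set $\mathcal M$ of diameter at most $1$ is a *$(d,\kappa)$-set* if, for all $v\in\mathcal M$ and $0<h\le\rho$, every $h$-separated subset of $\mathcal M\cap B(v,\rho)$ has at most $\kappa(\rho/h)^d$ points. It is *regular* if, whenever also $\rho\le1$, some such subset has at least $\kappa^{-1}(\rho/h)^d$ points.

Let $\mathcal M$ be a closed smooth $d$-manifold with reach $\tau$ and diameter at most $1$. For $\rho\le\tau/4$, the volume of $\mathcal M\cap B(v,\rho)$ is comparable to $\rho^d$ (Niyogi et al., 2008; Aamari and Levrard, 2019). Hence $\mathcal M$ is regular, with $\kappa$ depending only on $d$, $\tau$ and its volume. Cubes and finite unions of such manifolds are also regular after scaling.

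Let $P_v$ be the projector onto the tangent space $T_v\mathcal M$. Let $\pi$ be the nearest point projection and $\mathcal M(q)$ the closed $q$-neighborhood of $\mathcal M$. We use three facts, valid for $u,v\in\mathcal M$ and $q<\tau$.

- **(F1)** If $w\perp T_v\mathcal M$ and $\|w\|\le q$, then $\pi(v+w)=v$. The map $\pi$ is $(1-q/\tau)^{-1}$-Lipschitz on $\mathcal M(q)$ (Federer, 1959, Theorem 4.8).
- **(F2)** $\operatorname{dist}(u-v,T_v\mathcal M)\le\|u-v\|^2/(2\tau)$ (Federer, 1959, Theorem 4.18).
- **(F3)** $\|P_u-P_v\|\le\|u-v\|/\tau$ (Boissonnat et al., 2019, Corollary 3).

### 2.2 Neural networks

Our networks are feedforward with ReLU activation, so they compute maxima and minima exactly. For $y\in\mathbb R^N$ and $\epsilon>0$, put $U_0=0$ and
$$U_i=\max_{l\le i}\Big(1-\frac{y_l-\min_k y_k}{\epsilon}\Big)_+,\qquad \operatorname{sel}^\epsilon_i(y)=U_i-U_{i-1}.$$
The numbers $\operatorname{sel}_i^\epsilon(y)$ are nonnegative and sum to $1$. They vanish unless $y_i<\min_k y_k+\epsilon$. Computing the running maxima by doubling realizes this partition of unity with depth $O(\log 2N)$ and $O(N\log 2N)$ nonzero weights.

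## 3 Main results

### 3.1 Problem setup for convex corruptions

**Setting 1.** Let $\mathcal M\subset\mathbb R^D$ be a $(d,\kappa)$-set, and let $\gamma$ be any probability measure on $\mathbb R^D\times\mathcal M$. We observe $n\ge8$ independent pairs $(x_i,v_i)$ with law $\gamma$. The risk of a map $G$ is $\mathcal R(G)=\mathbb E_{(x,v)\sim\gamma}\|G(x)-v\|^2$.

**Definition 2.** Fix $L\ge1$. A *corruption model* is a family $\mathcal C=(\mathcal C_v)_{v\in\mathcal M}$ of nonempty closed convex subsets of $B(0,1)$ such that
$$d_H(\mathcal C_u,\mathcal C_v)\le L\|u-v\|.$$
For $0<\lambda\le1$ and $r\ge0$, it is *$(\lambda,r)$-stable* if
$$\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge\lambda\|u-v\|\quad\text{whenever }\|u-v\|\ge r.$$
Its *misfit* is $\sigma^2(\mathcal C)=\mathbb E\operatorname{dist}^2(x,\mathcal C_v)$.

Every convex family $\mathcal K$ of $L$-Lipschitz maps $\mathcal M\to B(0,1)$ gives a model, in which $\mathcal C_v$ is the closure of $\{\phi(v):\phi\in\mathcal K\}$. One example is $x=\Phi(v)+w$, with an unknown nonlinear forward map $\Phi$ and $w$ in an unknown convex set. Another is $x=Av+b$, with $(A,b)$ varying in an unknown convex set of blurs or sensor gains and offsets. The corruption applied to a sample may depend on its clean signal.

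### 3.2 Architecture and training

Split the sample into three blocks of $m=\lfloor n/3\rfloor$ pairs. A *candidate* is indexed by two powers of two, $s\ge8$ and $\delta=2^{-J}$, with $1/n\le\delta\le1/s$. Put $h_j=2^{-j}$ and $t_j=2sh_j$. The *levels* are the integers $j$ with $\delta\le h_j\le1/s$.

**Tests.** For each level, let $\mathcal N_j$ be a maximal $h_j$-separated subset of the clean signals in the first block, and let $\mathcal N=\mathcal N_J$. Let $a(v)$ be the point of $\mathcal N$ nearest to $v$. For $a\in\mathcal N$, let $a^j$ be the point of $\mathcal N_j$ nearest to $a$, so that $\|a-a^j\|\le h_j$.

A *test* is a triple $p=(j,c,c')$ with $c,c'\in\mathcal N_j$ and $sh_j/2\le\|c-c'\|\le3sh_j$. The number of tests of level $j$ is at most
$$K_j=\kappa^2(3s/h_j)^d. \tag{2}$$
Each test has a trainable weight $w_p\in\mathbb R^{D+1}$, subject to $w_{(j,c',c)}=-w_{(j,c,c')}$. The vector $W$ lists one weight from each such pair, and $W_j$ is its part of level $j$. For $a\in\mathcal N$, define the *energies*
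$$E_{a,j}(x)=\max_{p=(j,a^j,c')}\big(t_j-\langle w_p,\tilde x\rangle\big)_+,\qquad E_a(x)=\max_j\min\{t_j,E_{a,j}(x)\}.$$
An empty maximum is zero.

**Encoder and decoder.** Let $Q$ have orthonormal rows spanning a subspace built as follows. Start from $\{0\}$. While some $a,b\in\mathcal N$ satisfy $\|Q(a-b)\|<\|a-b\|/2$, add $a-b$ to the subspace. Then set
$$\mathscr E(x)=\sum_{a\in\mathcal N}\operatorname{sel}^{\delta}_a\big((E_b(x))_{b}\big)\,Qa,\qquad \mathscr D(z)=\sum_{a\in\mathcal N}\operatorname{sel}^{\delta^2}_a\big((\|Qb\|^2-2\langle Qb,z\rangle)_{b}\big)\,a.$$
As in a chart autoencoder, the encoder learns a partition of unity over local pieces of $\mathcal M$. By (2), both maps are ReLU networks of depth $O(\log n)$ with $O((s/\delta)^d(D+\log n))$ nonzero weights.

The number of pieces grows with $n$, but on a smooth manifold the latent dimension does not. This is the only purpose of $Q$.

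**Lemma 1.** *If $\mathcal M$ is a closed smooth manifold of reach $\tau$, covered by $C_{\mathcal M}$ balls of radius $\tau/16$ centered on it, then $Q$ has fewer than $2C_{\mathcal M}(d+1)$ rows.*

**Training.** We fit $W$ on the second block by one of two rules.

- **Rule G.** Starting at $W=0$, make one pass of subgradient descent with step $1/20$ on the convex loss
$$\ell(W;x,v)=\mathbf 1_{\{\|x\|\le2\}}\max_jE_{a(v),j}(x)^2.$$
Return the average of the $m$ iterates at which subgradients were taken.
- **Rule Q.** For each level, minimize $\frac{t_j}{2s^2}\|W_j\|^2+\sum_iE_{a(v_i),j}(x_i)$. This is a convex quadratic program.

**Selection.** The output $\widehat G=\widehat{\mathscr D}\circ\widehat{\mathscr E}$ is the trained candidate with the smallest squared reconstruction error on the third block.

The procedure uses none of $d,\kappa,L,\lambda,r,\sigma$. It runs in time polynomial in $n$ and $D$. With Rule G it takes $O(n^3D\log^3n)$ arithmetic operations, whatever the value of $d$.

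### 3.3 Well-posed case

**Theorem 1.** *In Setting 1, let $\mathcal C$ be any $(\lambda,r)$-stable corruption model.*

*(a) If the candidates trained by Rule G take part in the selection, then*
$$\mathbb E\,\mathcal R(\widehat G)\le C_0\frac{\sigma^2(\mathcal C)}{\lambda^2}+Cr^2+C\big(\lambda^{2d+2}n\big)^{-\frac2{d+2}}.$$

*(b) If those trained by Rule Q take part and $d>2$, then*
$$\mathbb E\,\mathcal R(\widehat G)\le C_0\frac{\sigma^2(\mathcal C)}{\lambda^2}+Cr^2+C\Big(\frac{D}{\lambda^{2d}n}\Big)^{\frac2d}.$$
*For $d=2$, this holds with an extra factor $\log n$ in the last term.*

*The constant $C_0$ is absolute, and $C$ depends only on $d,\kappa,L$.*

Since $\gamma$ is arbitrary, the estimator competes with all corruption models at once. For fixed $\lambda$, the candidate that witnesses (a) has $O((D+\log n)n^{d/(d+2)})$ weights.

**Corollary 1.** *Let $\mathcal M$ be a closed smooth manifold of reach $\tau>q$, scaled so that $\mathcal M(q)\subset B(0,1/2)$. Let $x=v+\xi$, where $\|(I-P_v)\xi\|\le q$ and $\mathbb E\|P_v\xi\|^2\le\sigma^2$. Then Rule G gives*
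$$\mathbb E\,\mathcal R(\widehat G)\le Cn^{-\frac2{d+2}}+C_0(1-q/\tau)^{-2}\sigma^2,$$
*where $C$ depends only on $d,\tau,q$ and the volume of $\mathcal M$. For independent noise $\xi\sim N(0,q^2I/D)$, the same bound holds with $\sigma^2=(d+1)q^2/D$.*

*Proof.* Take $\mathcal C_v=\{v+w:w\perp T_v\mathcal M,\ \|w\|\le q\}$. By (F3) this is a model with $L=2$, and by (F1) it is $(1-q/\tau,0)$-stable. Moreover,
$$\operatorname{dist}^2(x,\mathcal C_v)=\|P_v\xi\|^2+(\|(I-P_v)\xi\|-q)_+^2.$$
In the Gaussian case $\mathbb E\|\xi\|\le q$, so the last term has mean at most $\operatorname{Var}\|\xi\|\le q^2/D$. ∎

The scaling involves only the diameter, which for connected $\mathcal M$ is bounded in terms of $d$, $\tau$ and the volume. Corollary 1 therefore removes the factor $D^2\log^3D\,\log^4n$ in both settings of Liu et al. (2024) and in the single-manifold setting of Yan et al. (2026), using a different estimator.

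Theorem 1 also removes tangential noise that those bounds treat as an error floor. For example, let $\mathcal M$ be a segment along $e_1$, and let the noise be a bounded multiple of $e_1+e_2$. Half of its energy is tangential, yet parallel segments form a stable model with zero misfit.

One might expect faster rates when the manifold and the corruption are smooth. The next result rules this out. In the lower bounds, a fixed set $\mathcal M\subset\mathbb R^{D_0}$ is viewed as a subset of $\mathbb R^D$, and the infimum is over all estimators.

**Theorem 2.** *Let $\mathcal M\subset B(0,1/2)\subset\mathbb R^{D_0}$ be a regular $(d,\kappa)$-set and let $0<q\le1/2$. Let $\mathcal P_{\rm aff}$ consist of the laws that have zero misfit for some $(1/4,0)$-stable model*
$$\mathcal C_v=\{Av+b:(A,b)\in\mathcal K\},$$
*where $\mathcal K$ is compact and convex, and its members satisfy $\|A-I\|\le q$ and $\|Av+b-v\|\le q$ on $\mathcal M$. If $D\ge5D_0n$, then*
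$$c\,n^{-\frac2{d+2}}\le\inf_{\widehat G}\sup_{\gamma\in\mathcal P_{\rm aff}}\mathbb E\,\mathcal R(\widehat G)\le C\,n^{-\frac2{d+2}},$$
*with $c,C>0$ depending only on $d,\kappa,q$.*

We do not claim this lower bound for normal noise. There the sets $\mathcal C_v$ are determined by $\mathcal M$, and (F2) shows that the clean sample nearest to $x$ is nearly as close to $v$ as any clean sample.

### 3.4 Extension to general stability

Many inverse problems have only Hölder or logarithmic stability. A *modulus* is a continuous function $\omega:(0,1]\to(0,\infty)$ such that $\omega(r)/r$ is nondecreasing. Let $\mathcal P(\omega,\sigma)$ consist of the laws for which some corruption model satisfies
$$\sigma(\mathcal C)\le\sigma\qquad\text{and}\qquad\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge\omega(\|u-v\|)\ \text{ for all }u\ne v.$$
With $\inf\emptyset=1$, put
$$r_*=\inf\Big\{r\in(0,1]:\ \omega(r)\ge\sigma,\ \ n\,\omega(r)^{2d}\ge r^d\min\{D,\omega(r)^{-2}\}\Big\}. \tag{3}$$

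**Theorem 3.** *Let $\mathcal M\subset\mathbb R^{D_0}$ be a regular $(d,\kappa)$-set. There are $c_0,c,C>0$, depending only on $d,\kappa,D_0,L$, such that for every modulus with $\omega(1)\le c_0$, every $\sigma\ge0$, $n\ge8$ and $D\ge C\log n$,*
$$\inf_{\widehat G}\sup_{\gamma\in\mathcal P(\omega,\sigma)}\mathbb E\,\mathcal R(\widehat G)\ge c\,r_*^2.$$
*If $d>2$ or $D\ge n^{2/(d+2)}$, the autoencoder selected from the candidates of both rules satisfies*
$$\sup_{\gamma\in\mathcal P(\omega,\sigma)}\mathbb E\,\mathcal R(\widehat G)\le C\,r_*^2.$$

The constants do not depend on $\omega$, so the powers of $\lambda$ in Theorem 1 are also sharp. The lower bounds in Theorems 2 and 3 hold even if the learner knows $\mathcal M$ and the law of $x$.

| $\omega(r)$ | Minimax mean squared error |
|---|---|
| $\lambda r$, $\ \lambda\le c_0$ | $\sigma^2/\lambda^2+\min\big\{(\lambda^{2d+2}n)^{-\frac2{d+2}},\ (\lambda^{2d}n/D)^{-\frac2d}\big\}$ |
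| $c_0r^{1/\alpha}$, $\ 0<\alpha\le1$ | $\sigma^{2\alpha}+\min\big\{n^{-\frac{2\alpha}{(2-\alpha)d+2}},\ (n/D)^{-\frac{2\alpha}{(2-\alpha)d}}\big\}$ |
| $c_0e^{-1/r}$ | $\log^{-2}(1/\sigma)+\log^{-2}n$ |

*Table 1. Rates from Theorem 3 for $d>2$ and $\sigma\le1/2$. Each is capped at a constant.*

Formula (3) comes from a count. There are about $r^{-d}$ balls of radius $r$ in $\mathcal M$. Each contains about $(r/\omega(r))^d$ pieces on which $\mathcal C_v$ is nearly constant. Every *pair* of pieces in a ball needs its own separating hyperplane, and a hyperplane with margin $\omega(r)$ costs $\min\{D,\omega(r)^{-2}\}$ samples. The upper bound shows that the larger scales together cost only a constant factor more. The lower bound shows that all these hyperplanes can be prescribed independently within one model.

**Remark 1.** Convexity and continuity are both needed for a rate free of $D$. Take $\mathcal M$ as in Theorem 3 and distinct $u^\pm\in\mathcal M$. For $D\ge D_0+C\log n$, choose $\frac12$-separated vectors $z_1,\dots,z_{2n}\in\mathbb R^{D-D_0}$ of norm $\frac12$. Let $\epsilon\in\{\pm\}^{2n}$.

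- The nonconvex sets $\mathcal C_v=\{((v-u^{\epsilon_l})/2,z_l):l\le2n\}$ are Lipschitz in $v$ and $(\frac12,0)$-stable.
- Choose distinct $a_l^\pm\in\mathcal M$ near $u^\pm$. Put $\mathcal C_v=\{(0,z_l)\}$ if $v=a_l^{\epsilon_l}$, and $\mathcal C_v=\{((v-u^+)/2,0)\}$ otherwise. These sets are convex and $(\frac12,0)$-stable, but discontinuous in $v$.

In both cases Lemma 7 below, applied to the points $(0,z_l)$, bounds the minimax risk below by a constant.

We end this section with the relation to other work. Buskulic et al. (2025) give sample bounds for blind inverse problems, for linear estimators and with dependence on the ambient dimension. Alberti et al. (2023) prove Hölder and Lipschitz stability for known forward maps on manifolds. Genovese et al. (2012) and Puchkin and Spokoiny (2022) estimate a manifold from noisy samples alone, under nearly normal or small noise.

Several tools in our upper bound are classical. Estimation through pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006), and Goldenshluger et al. (2015) use affine tests between known convex hypotheses. Our tests are shared through a well-separated pair decomposition (Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006). The energy is a margin-rescaled hinge loss (Tsochantaridis et al., 2005). The analyses of Rules G and Q follow Cesa-Bianchi et al. (1996) and the support vector count of Vapnik (1998). For finitely many classes, the quadratic cost of all-pairs classifiers appears in Daniely et al. (2012). To our knowledge, Theorems 1–3 and the two lower bound constructions are new.

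## 4 Proof of main results

### 4.1 Proof of Theorem 1

Write $\sigma=\sigma(\mathcal C)$, which we may assume finite. Let $s$ be the smallest power of two with $s\ge8L/\lambda$. Consider a candidate $(s,\delta)$ with $s\delta\ge2r$, and write $G=\mathscr D\circ\mathscr E$. Below, $C_0$ is absolute and $C$ depends on $d,\kappa,L$; both may change between lines.

The antisymmetry of the weights makes the energy a certificate of accuracy.

**Lemma 2.** *For every $W$, $x\in\mathbb R^D$ and $a\in\mathcal N$, we have $\|G(x)-a\|\le4E_a(x)+5s\delta$.*

The map $G$ takes values in the convex hull of $\mathcal M$, so $\|G(x)-v\|\le1$. If $\|x\|>2$, then $\operatorname{dist}(x,\mathcal C_v)\ge1$. Hence
$$\mathbb E\,\mathcal R(G)\le\sigma^2+75s^2\delta^2+3\underbrace{\mathbb E\|v-a(v)\|^2}_{\mathrm T_1}+48\underbrace{\mathbb E\big[E_{a(v)}(x)^2\mathbf 1_{\{\|x\|\le2\}}\big]}_{\mathrm T_2}. \tag{4}$$

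**• Bounding $\mathrm T_1$.** Put $\Sigma=\sum_{j=1}^Jh_j^{2-d}$. Always $\Sigma\le\delta^{-d}$. Also $\Sigma\le C\delta^{2-d}$ for $d>2$, and $\Sigma\le\log_2n$ for $d=2$.

**Lemma 3.** $\mathrm T_1\le C(\delta^2+\Sigma/n)$.

Let $\Delta=\operatorname{dist}(x,\mathcal C_{a(v)})$. Then $\Delta\le\operatorname{dist}(x,\mathcal C_v)+L\|v-a(v)\|$. Since $L/\lambda\le s$,
$$\lambda^{-2}\,\mathbb E\Delta^2\le2\sigma^2/\lambda^2+Cs^2(\delta^2+\Sigma/n). \tag{5}$$

Both training rules will be compared with the following weights.

**Lemma 4.** *There is $W^*$, depending only on $\mathcal C$ and the first block, with $\|w_p^*\|^2\le512/\lambda^2$ for all $p$, such that*
$$\langle w_p^*,\tilde x\rangle\ge t_j-16\operatorname{dist}(x,\mathcal C_a)/\lambda$$
*for all $x\in\mathbb R^D$, $a\in\mathcal N$ and tests $p=(j,a^j,c')$.*

**• Bounding $\mathrm T_2$ under Rule G.** Let $\ell_i$ be the loss on the $i$th pair of the second block, and $W^{(i)}$ the iterate before that pair is used. The subgradient is $\pm2\sqrt{\ell_i}\,\tilde x_i$ in the weight of one maximizing test and zero elsewhere. Its squared norm is at most $20\ell_i(W^{(i)})$. By convexity,
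$$\|W^{(i+1)}-W^*\|^2\le\|W^{(i)}-W^*\|^2-\tfrac1{10}\big(\ell_i(W^{(i)})-\ell_i(W^*)\big)+\tfrac1{20}\ell_i(W^{(i)}).$$
Summing over $i$ gives
$$\sum_i\ell_i(W^{(i)})\le2\sum_i\ell_i(W^*)+20\|W^*\|^2.$$
Lemma 4 gives $\ell(W^*;x,v)\le256\Delta^2/\lambda^2$. Together with (2), it also gives $\|W^*\|^2\le Cs^2(s/\delta)^d$. The iterate $W^{(i)}$ is independent of the $i$th pair. Taking expectations and applying Jensen's inequality to the average, we get
$$\mathrm T_2\le512\,\lambda^{-2}\mathbb E\Delta^2+Cs^2(s/\delta)^d/n.$$
With (4) and (5), this yields
$$\mathbb E\,\mathcal R(G)\le C_0\sigma^2/\lambda^2+Cs^2\big(\delta^2+(s/\delta)^d/n\big). \tag{6}$$

**• Bounding $\mathrm T_2$ under Rule Q.**

**Lemma 5.** *Let $t,\mu>0$. Let $f_1,\dots,f_{m+1}$ be i.i.d. functions on $\mathbb R^K$ of the form $f_i(W)=\max_k(t-\langle W,z_{ik}\rangle)_+$, each with finitely many $z_{ik}$. Let $\widehat W$ minimize $\frac\mu2\|W\|^2+\sum_{i\le m}f_i(W)$. For every fixed $W^\circ$,*
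$$\mathbb P\big(f_{m+1}(\widehat W)>0\big)\le\frac{K+\mu\|W^\circ\|^2/t}{m+1}+\frac2t\,\mathbb Ef_1(W^\circ).$$

Condition on the first block, and apply Lemma 5 at level $j$ with $t=t_j$, $\mu=t_j/s^2$ and $W^\circ=2W_j^*$. Since $\lambda s\ge8$, Lemma 4 gives
$$\mathbb P\big(E_{a(v),j}(x)>0\big)\le\frac{(D+33)K_j}{m}+\frac2{t_j}\,\mathbb E\,(32\Delta/\lambda-t_j)_+.$$
We have $E_a^2\le\sum_jt_j^2\mathbf 1_{\{E_{a,j}>0\}}$. As the $t_j$ are dyadic, $\sum_jt_j(y-t_j)_+\le2y^2$ for all $y\ge0$. Therefore
$$\mathrm T_2\le C_0\lambda^{-2}\mathbb E\Delta^2+CDs^{d+2}\Sigma/n,$$
and
$$\mathbb E\,\mathcal R(G)\le C_0\sigma^2/\lambda^2+Cs^2\big(\delta^2+Ds^d\Sigma/n\big). \tag{7}$$

**• Putting the bounds together.** For (a), let $\delta$ be the smallest power of two that is at least $\max\{2r/s,(s^d/n)^{1/(d+2)}\}$. For (b), use $\max\{2r/s,\ s(D/n)^{1/d}\}$ instead. In both cases $\delta\ge1/n$. Since $s\le16L/\lambda$, the quantity $s^2\delta^2$ is bounded by the last two terms of the claimed inequality.

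If $s\delta>1$, the claim follows from $\mathcal R\le1$. Otherwise $(s,\delta)$ is a candidate, and (6) or (7) proves the claim for that candidate. It remains to account for the selection.

**Lemma 6.** *Let $G_1,\dots,G_K$ be fixed maps with losses in $[0,1]$. If $\widehat G$ minimizes the empirical loss among them on $m$ independent pairs, then $\mathbb E\,\mathcal R(\widehat G)\le2\min_k\mathcal R(G_k)+2m^{-1}\log K$.*

Apply this conditionally on the first two blocks, with $K\le2\log_2^2n$. The extra term is $O(n^{-1}\log\log n)$, which the last term of each claimed bound absorbs. ∎

### 4.2 Proof of Theorem 2

The upper bound is Theorem 1(a) with $L=3/2$. Both of our lower bounds use the following standard argument.

**Lemma 7.** *Let $H\ge2n$. For $l\le H$, let $x_l\in\mathbb R^D$ and $a_l^\pm\in\mathcal M$ satisfy $\|a_l^+-a_l^-\|\ge\rho$. Suppose that for every $\epsilon\in\{\pm\}^H$, a class of laws contains the law of $(x_l,a_l^{\epsilon_l})$ with $l$ uniform. Then its minimax risk is at least $\rho^2/8$.*

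**• Choosing the data.** Put $q'=q/3$ and
$$C_1=\kappa\,q'^{-d-2}\sum_{i\ge0}(i+2)^de^{-i^2}.$$
Let $\eta=c'n^{-1/(d+2)}$, $\theta=\eta/q'$ and $k=\lfloor1/(C_1\eta^2)\rfloor$. Choose $c'$ so small that $\eta\le q'$ and $k\kappa^{-1}\eta^{-d}\ge2n$.

By regularity, we can take $a_1^-,\dots,a_{2n}^-$ from an $\eta$-separated subset of $\mathcal M$, using each point at most $k$ times. Each set $\mathcal M\cap B(a_l^-,\eta)$ contains two points at least $(2\kappa)^{-1/d}\eta$ apart. So there is $a_l^+\in\mathcal M$ with
$$\tfrac12(2\kappa)^{-1/d}\eta\le\|a_l^+-a_l^-\|\le\eta.$$
Fix a sign vector $\epsilon$, and write $v_l=a_l^{\epsilon_l}$ and $y_l=v_l-a_l^-$.

**• Constructing the affine maps.** Let $Z\sim N(0,I_{D_0})$ and $T\sim\mathrm{Unif}[0,1]$ be independent. Let $\mathcal H$ be the real Hilbert space of square integrable $\mathbb C^{D_0}$-valued functions of $(Z,T)$. Define linear maps $R_l:\mathbb R^{D_0}\to\mathcal H$ by
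$$R_lz=\theta^{-1}\langle Z,z\rangle\,e^{-\mathrm iT\langle Z,v_l\rangle/\theta}\,y_l.$$
Then $\|R_l\|\le\eta/\theta=q'$. Put
$$\phi_l(v)=\big(v-y_l,\ q'e_l,\ R_l(v-v_l)\big)\in\mathbb R^{D_0}\oplus\mathbb R^{2n}\oplus\mathcal H.$$

Since $R_l=0$ when $\epsilon_l=-$, the ranges of all possible $R_l$ span at most $2nD_0$ dimensions. The whole construction therefore fits into $\mathbb R^D$, by an isometry that fixes $\mathbb R^{D_0}$ and does not depend on $\epsilon$. Extend the linear part of each $\phi_l$ by the identity on the orthogonal complement of $\mathbb R^{D_0}$.

Let $\mathcal K$ be the convex hull of the $\phi_l$. Its members satisfy $\|A-I\|\le q'$, and they move points of $\mathcal M$ by at most $\eta+2q'\le q$. The observation
$$x_l=\phi_l(v_l)=(a_l^-,\,q'e_l,\,0)$$
does not depend on $\epsilon$. By Lemma 7, it remains only to prove stability.

**• Proving stability.** Fix $u\in\mathcal M$, and put $\psi_l=\exp(-\|u-v_l\|^2/2\theta^2)$. Define the linear map
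$$F(z,\xi,f)=z+\frac1{q'}\sum_l\xi_l\psi_ly_l+\operatorname{Im}\mathbb E\big[e^{\mathrm iT\langle Z,u\rangle/\theta}f\big].$$
At most $k\kappa((i+2)/q')^d$ indices satisfy $\|u-v_l\|\le(i+1)\theta$. So the middle term has squared operator norm at most
$$q'^{-2}\eta^2\sum_l\psi_l^2\le C_1k\eta^2\le1.$$
The other two terms have norm at most $1$, and hence $\|F\|\le\sqrt3$.

For $Y=\langle Z,u-v_l\rangle/\theta$, we have $\mathbb E[Y\sin(TY)]=\mathbb E[1-\cos Y]=1-\psi_l$. It follows that
$$F\phi_l(u)=u-y_l+\psi_ly_l+(1-\psi_l)y_l=u.$$
Since $\|R_l\|\le q'$, we then get $\|F\phi_l(v)-v\|\le q'\|v-u\|$ for every $v\in\mathcal M$. Both properties pass to convex combinations. For $\phi,\phi'\in\mathcal K$, they give
$$\sqrt3\,\|\phi(v)-\phi'(u)\|\ge\|F\phi(v)-u\|\ge(1-q')\|v-u\|.$$
As $q'\le1/6$, the model is $(1/4,0)$-stable. ∎

### 4.3 Proof of Theorem 3

We take $c_0\le1$, so that $\omega(r)\le r$. The second condition in (3) then fails for small $r$, and $r_*>0$.

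**• Upper bound.** If $r_*=1$, use $\mathcal R\le1$. Otherwise, by continuity, both conditions in (3) hold at $r_*$. Put $\lambda=\omega(r_*)/r_*$. Every admissible model is $(\lambda,r_*)$-stable, and $\sigma/\lambda\le r_*$.

If $D\ge\omega(r_*)^{-2}$, then $\lambda^{2d+2}n\ge r_*^{-d-2}$, and Theorem 1(a) gives the claim. If $D<\omega(r_*)^{-2}$, then $\lambda^{2d}n\ge Dr_*^{-d}$, and Theorem 1(b) gives the claim for $d>2$. In this second case $D\le n\,\omega(r_*)^d<nD^{-d/2}$, so it cannot occur when $D\ge n^{2/(d+2)}$.

**• Lower bound.** The main construction is the following lemma.

**Lemma 8.** *There are $C_2\ge3$ and $0<c_1\le1$, depending only on $d,\kappa,D_0$, with the following property. Let $0<C_2\eta\le r\le1$, let $1\le k\le\eta^{-2}$ be an integer, and let $D\ge k+C_2\log(r/\eta)$. Then there are $H\ge c_1kr^d\eta^{-2d}$ triples $(x_l,a_l^+,a_l^-)\in\mathbb R^D\times\mathcal M^2$ with $\|a_l^+-a_l^-\|\ge c_1r$. For every $\epsilon\in\{\pm\}^H$, there is a corruption model with $L=1$ such that:*

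1. *$x_l\in\mathcal C_{a_l^{\epsilon_l}}$ and $\operatorname{dist}(x_l,\mathcal C_{a_l^{-\epsilon_l}})\le\eta$ for all $l$;*
2. *$\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge c_1\min\{\|u-v\|,\eta\}$ for all $u,v$;*
3. *$\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge c_1\|u-v\|$ whenever $\|u-v\|\ge r$.*

Set $c_0=c_1/C_2$ and $g=\max\{\omega(r_*),\,c_0r_*n^{-1/(2d)}\}$, so that $g\le c_0r_*$. We claim that
$$g\le\sigma\qquad\text{or}\qquad ng^{2d}\le r_*^d\min\{D,g^{-2}\}. \tag{8}$$
If $g=\omega(r_*)$, this follows by letting $r\uparrow r_*$, since one condition in (3) fails at each $r<r_*$. Otherwise $ng^{2d}\le r_*^{2d}\le r_*^d$, and the second alternative holds.

For a small constant $\theta\le c_1$, put
$$r=\theta r_*,\qquad\eta=\theta g/c_1\le g,\qquad k=\lfloor\min\{D/2,g^{-2}\}\rfloor\ge\tfrac14\min\{D,g^{-2}\}.$$
Then $C_2\le r/\eta\le C_2n$, so Lemma 8 applies when $D\ge C\log n$. We have $\omega(r)\le\theta\omega(r_*)\le c_1\eta$, and $\omega(\rho)\le c_1\rho$ for all $\rho$. By properties 2 and 3, every model in Lemma 8 therefore satisfies $\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge\omega(\|u-v\|)$.

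Under the first alternative in (8), let $x=x_1$ and let $v$ be uniform on $\{a_1^+,a_1^-\}$. By property 1, this law belongs to $\mathcal P(\omega,\sigma)$. Every map has risk at least $(c_1r)^2/4$ under it.

Under the second alternative,
$$H\ge\tfrac14c_1^{2d+1}\theta^{-d}n\ge2n$$
once $\theta$ is small enough. Lemma 7 then bounds the minimax risk below by $(c_1r)^2/8$. Since $r=\theta r_*$, the proof is complete. ∎

## 5 Conclusion

Paired data suffice to invert an unknown convex corruption of a low-dimensional set, and orthogonality plays no role in this. The minimax error is given by (3), and an autoencoder with convex training attains it.

Our estimator uses the reconstruction loss only for selection. We do not know whether direct minimization of that loss over standard architectures has the same guarantees. The lower bounds use discrete laws in which the corruption depends on the signal, so independence may allow faster rates. Theorem 3 does not cover $D\ll\log n$. For $d\le2$ and $D<n^{2/(d+2)}$ it gives only a lower bound, which Theorem 1(b) matches up to a logarithm when $d=2$.

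## Appendix A. Proof of lemmas

### A.1 Proof of Lemma 1

Let $k=C_{\mathcal M}(d+1)$. The centers of the balls and their tangent spaces span a subspace $\mathcal Y$ of dimension at most $k$. Let $u,v\in\mathcal M$. If $\|u-v\|\le\tau/2$, then (F2) and (F3) give
$$\operatorname{dist}(u-v,\mathcal Y)\le(\tfrac14+\tfrac1{16})\|u-v\|.$$
Otherwise $\operatorname{dist}(u-v,\mathcal Y)\le\tau/8\le\|u-v\|/4$. So every unit secant of $\mathcal M$ is within $5/16$ of $\mathcal Y$.

We now use the determinant argument of DeVore et al. (2013). Suppose that $2k$ secants are selected, and let their normalizations be the columns of a matrix $X$. Each is at distance at least $\sqrt3/2$ from the span of its predecessors. Hence $\det X^\top X\ge(3/4)^{2k}$.

The eigenvalues of $X^\top X$ sum to $2k$. By the Eckart–Young theorem, the smallest $k$ of them sum to at most $2k(5/16)^2$. The AM–GM inequality on each half gives
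$$\det X^\top X\le2^k\big(2(5/16)^2\big)^k=(5/8)^{2k},$$
a contradiction. ∎

### A.2 Proof of Lemma 2

We first show that for all $a,b\in\mathcal N$,
$$\|a-b\|\le\max\{E_a(x),E_b(x),s\delta\}. \tag{9}$$
If $\|a-b\|>s\delta$, there is a level $j$ with $sh_j\le\|a-b\|<2sh_j$. Then $(s-2)h_j\le\|a^j-b^j\|\le(2s+2)h_j$, so $p=(j,a^j,b^j)$ is a test. One of the numbers $\pm\langle w_p,\tilde x\rangle$ is nonpositive. Hence $E_a(x)$ or $E_b(x)$ is at least $t_j>\|a-b\|$, which proves (9).

If $b$ has positive weight in the encoder, then $E_b(x)\le E_a(x)+\delta$. By (9), $\|a-b\|\le E_a(x)+s\delta$. Thus $z=\mathscr E(x)$ satisfies $\|z-Qa\|\le E_a(x)+s\delta$.

If $b$ has positive weight in the decoder, then $\|z-Qb\|\le\|z-Qa\|+\delta$. Therefore
$$\|a-b\|\le2\|Q(a-b)\|\le4\|z-Qa\|+2\delta\le4E_a(x)+5s\delta.$$
Averaging over these $b$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $e\le1$ be the distance from $v$ to the clean signals of the first block. Then $\|v-a(v)\|\le e+\delta$.

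For $h\le1$, partition $\mathcal M$ into at most $\kappa(2/h)^d$ Borel cells of diameter at most $h$, with probabilities $p_i$. If $e>h$, the cell of $v$ contains no sample. Hence
$$\mathbb P(e>h)\le\sum_ip_i(1-p_i)^m\le\kappa(2/h)^d/m.$$
Now take expectations in $e^2\le\delta^2+4\sum_{j=1}^Jh_j^2\mathbf 1_{\{e>h_j\}}$. ∎

### A.4 Proof of Lemma 4

Let $p=(j,c,c')$ be a test. Since $\|c-c'\|\ge sh_j/2\ge r$, the compact convex sets $\mathcal C_c$ and $\mathcal C_{c'}$ are at least $\lambda sh_j/2$ apart. Consider the perpendicular bisector of a shortest segment between them. It gives a function $f(x)=\langle\nu,x\rangle-\theta$, with $\|\nu\|=1$ and $|\theta|\le1$, such that
$$f\ge\lambda sh_j/4\ \text{ on }\mathcal C_c,\qquad -f\ge\lambda sh_j/4\ \text{ on }\mathcal C_{c'}.$$
Put $w_p^*=(16/\lambda)(\nu,-\theta)$, and give the reversed test the opposite weight.

If $a^j=c$, then $d_H(\mathcal C_a,\mathcal C_c)\le Lh_j\le\lambda sh_j/8$. As $f$ is $1$-Lipschitz,
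$$f(x)\ge\lambda sh_j/8-\operatorname{dist}(x,\mathcal C_a).$$
Multiplying by $16/\lambda$ gives the claim. The reversed test is symmetric. ∎

### A.5 Proof of Lemma 5

Let $W$ be the unique minimizer when all $m+1$ functions are used. Call $z_{ik}$ active if $t-\langle W,z_{ik}\rangle=f_i(W)$. The optimality condition reads
$$\mu W=\sum_i\alpha_i\bar z_i,\qquad\alpha_i\in[0,1].$$
Here $\bar z_i$ is a convex combination of the active $z_{ik}$. We have $\alpha_i=1$ if $f_i(W)>0$, and we set $\alpha_i=0$, $\bar z_i=0$ if no $z_{ik}$ is active.

Fix the $\bar z_i$. The vectors $\alpha$ satisfying these conditions form a nonempty polytope, and each of them certifies optimality. Take a vertex. Apart from constraints on single coordinates there are only $K$ linear equations, so at most $K$ coordinates lie in $(0,1)$.

The number of coordinates equal to $1$ is at most $\sum_i\alpha_i$. By the minimality of $W$,
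$$t\sum_i\alpha_i=\sum_if_i(W)+\mu\|W\|^2\le2\sum_if_i(W^\circ)+\mu\|W^\circ\|^2.$$

If $\alpha_i=0$, then $f_i(W)=0$, and $W$ is also the minimizer $W^{-i}$ of the problem without $f_i$. Consequently
$$\#\{i:f_i(W^{-i})>0\}\le K+\frac\mu t\|W^\circ\|^2+\frac2t\sum_if_i(W^\circ).$$
Take expectations and use exchangeability. ∎

### A.6 Proof of Lemma 6

Let $\widehat{\mathcal R}$ be the empirical loss. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have
$$\mathbb E\exp\big(m(\mathcal R(G_k)/2-\widehat{\mathcal R}(G_k))\big)\le1.$$
By Jensen's inequality, $X=\max_k(\mathcal R(G_k)/2-\widehat{\mathcal R}(G_k))$ has mean at most $m^{-1}\log K$. Finally, $\mathcal R(\widehat G)\le2\widehat{\mathcal R}(G_k)+2X$ for every $k$. ∎

### A.7 Proof of Lemma 7

Draw $\epsilon$ uniformly, and reveal the indices of all sampled points to the learner. With probability at least $1-n/H\ge1/2$, the test index does not occur in the training sample. Its sign is then uniform and independent of the prediction. Every vector has mean squared distance at least $\rho^2/4$ from the two possible clean signals. ∎

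### A.8 Proof of Lemma 8

All constants depend only on $d,\kappa,D_0$. The statement is invariant under translation of $\mathcal M$, so assume $0\in\mathcal M$.

**• Sites and edges.** Put $\eta'=8\sqrt{D_0}\,\eta$ and $\beta=\frac14(2\kappa^2)^{-1/d}$. Take $C_2$ large enough that $\eta'\le\beta r$.

Choose an $r$-separated set $\mathcal O\subset\mathcal M$ with at least $\kappa^{-1}r^{-d}$ points. For each $o\in\mathcal O$, choose an $\eta'$-separated set $\mathcal A_o\subset\mathcal M\cap B(o,r/4)$ with at least $\kappa^{-1}(r/4\eta')^d$ points. The union $\mathcal A$ of these sets is $\eta'$-separated. We call its points *sites*.

Call $\{a,b\}$ an *edge* if $a$ and $b$ lie in the same $\mathcal A_o$ and $\|a-b\|>\beta r$. A ball of radius $\beta r$ about a site contains at most $\kappa(\beta r/\eta')^d\le|\mathcal A_o|/2$ points of $\mathcal A_o$. So the number of edges is at least
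$$\sum_o|\mathcal A_o|^2/4\ge c\,r^d\eta^{-2d}.$$

**• A coordinate for large distances.** Let $\chi(t)=\min\{1,(2-4t)_+\}$ and
$$\Psi(v)=v-\sum_{o\in\mathcal O}\chi(\|v-o\|/r)\,(v-o).$$
The summands are $2$-Lipschitz and vanish outside disjoint open balls, so $\Psi$ is $3$-Lipschitz. It equals $o$ on $\mathcal A_o$, and $\|\Psi(v)-v\|\le r/4$. Hence
$$\|\Psi(u)-\Psi(v)\|\ge\|u-v\|/2\quad\text{if }\|u-v\|\ge r. \tag{10}$$

**• A coordinate for small distances.** Let $T(v)=\eta\,(\cos(v_i/\eta),\sin(v_i/\eta))_{i\le D_0}$, where the $v_i$ are the coordinates of $v$. Put
$$Y(v)=T(v)-\sum_{a\in\mathcal A}(1-2\|v-a\|/\eta')_+\,T(a).$$
The map $T$ is $1$-Lipschitz, and $\|T(u)-T(v)\|\ge\frac2\pi\|u-v\|$ when $\|u-v\|\le\eta$. The sum is $\frac14$-Lipschitz, because $\|T(a)\|=\eta\sqrt{D_0}$ and its terms vanish outside disjoint open balls. Thus $Y$ is $\frac54$-Lipschitz, vanishes on $\mathcal A$, and satisfies
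$$\|Y(u)-Y(v)\|\ge\|u-v\|/3\quad\text{if }\|u-v\|\le\eta. \tag{11}$$

**• A coordinate for intermediate distances.** There is a $C/\eta$-Lipschitz map $U$ into the unit sphere of $\mathbb R^{2N}$, with $N\le C\log(r/\eta)$, such that
$$|\langle U(u),U(v)\rangle|\le\tfrac1{10}\quad\text{if }\eta\le\|u-v\|\le2r. \tag{12}$$

To obtain it, use random Fourier features (Rahimi and Recht, 2007):
$$U(v)=N^{-1/2}\big(\cos\langle\zeta_i,v\rangle,\sin\langle\zeta_i,v\rangle\big)_{i\le N}.$$
Here the $\zeta_i$ are independent and uniform on $[-\Lambda,\Lambda]^{D_0}$, with $\Lambda=30\sqrt{D_0}/\eta$. For $z=u-v$, the inner product in (12) is $N^{-1}\sum_i\cos\langle\zeta_i,z\rangle$, a $30D_0/\eta$-Lipschitz function of $z$. Its mean is $\prod_j\sin(\Lambda z_j)/(\Lambda z_j)$, which has absolute value at most $1/30$ when $\|z\|\ge\eta$.

By Hoeffding's inequality, the inner product deviates from its mean by more than $1/30$ with probability at most $2e^{-N/1800}$. The annulus $\eta\le\|z\|\le2r$ has an $\eta/(900D_0)$-net with at most $(Cr/\eta)^{D_0}$ points. A union bound over this net shows that (12) holds with positive probability.

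**• The model.** The indices $l$ are the pairs $(\{a,b\},i)$ of an edge and an integer $1\le i\le k$. The points $a_l^\pm$ are the endpoints of the edge. For $a,b\in\mathcal A_o$, put
$$x_l=\big(o,\ 0,\ \eta U(a)+\eta U(b),\ e_i\big),\qquad e_i\in\mathbb R^k.$$
This uses $3D_0+2N+k\le D$ coordinates, provided $C_2$ is large.

A sign vector picks one endpoint for each index. Write $\epsilon_{ab,i}=1=-\epsilon_{ba,i}$ if it picks $a$, and put $\epsilon_{ab,i}=0$ if $\{a,b\}$ is not an edge. Let $\mathcal C_v$ be the convex hull of the points
$$\phi_i(v)=\big(\Psi(v),\,Y(v),\,\eta U(v),\,e_i\big),\qquad i\le k,$$
together with the points
$$\phi_{ab,i}(v)=\big(\Psi(v),\,Y(v),\,\eta U(v)+(\eta-\|v-a\|)_+U(b),\,e_i\big),\qquad\epsilon_{ab,i}=1.$$
All these maps are $C$-Lipschitz and bounded by $C$ on $\mathcal M$. Hence $d_H(\mathcal C_u,\mathcal C_v)\le C\|u-v\|$.

If $\epsilon_{ab,i}=1$, then $x_l=\phi_{ab,i}(a)$ and $\|x_l-\phi_i(b)\|=\eta$. This is property 1.

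**• Separation.** By (10) and (11), it remains to treat $\eta<\|u-v\|<r$. Each point has at most one site at distance less than $\eta$. If $u$ and $v$ have such sites $a$ and $b$, put $\epsilon_i=\epsilon_{ab,i}$. Otherwise put $\epsilon_i=0$. Consider the linear functional
$$f(\cdot,\cdot,z,\xi)=\eta^{-1}\langle U(u)-U(v),z\rangle+\tfrac12\sum_i\epsilon_i\xi_i.$$
Its norm is at most $2/\eta+\sqrt k/2\le3/\eta$. We claim that $f\ge1/5$ on $\mathcal C_u$.

By (12), $f(\phi_i(u))\ge1-\frac1{10}-\frac12$. Every other generating point of $\mathcal C_u$ has the form $\phi_{ab',i}(u)$, where $\|u-a\|<\eta$ and $\epsilon_{ab',i}=1$. For some $t\in(0,1]$, the value of $f$ there is
$$1-\langle U(v),U(u)\rangle+t\langle U(u),U(b')\rangle-t\langle U(v),U(b')\rangle+\tfrac12\epsilon_i.$$
Here $\eta\le\|u-b'\|\le r$ and $\|v-b'\|\le2r$. There are two cases.

- If $\|v-b'\|\ge\eta$, then (12) bounds all three inner products, and the value is at least $1-\frac3{10}-\frac12=\frac15$.
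- If $\|v-b'\|<\eta$, then $b'=b$ and $\epsilon_i=1$. The value is at least $1-\frac2{10}-1+\frac12>\frac15$.

This proves the claim. Exchanging $u$ and $v$ replaces $f$ by $-f$, so $f\le-1/5$ on $\mathcal C_v$. Hence $\operatorname{dist}(\mathcal C_u,\mathcal C_v)\ge2\eta/15$.

Finally, divide all $x_l$ and $\mathcal C_v$ by a constant $C\ge1$, so that the sets lie in the unit ball and $L=1$. Properties 1–3 then hold for a sufficiently small $c_1$. ∎
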